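\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,bm,upgreek}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\vv}{{\bm v}}
\newcommand{\uu}{{\bm u}}
\newcommand{\ww}{{\bm w}}
\newcommand{\zz}{{\bm z}}
\newcommand{\nn}{{\bm n}}
\newcommand{\hh}{{\bm h}}
\newcommand{\NN}{{\bm N}}
\newcommand{\EE}{{\bm e}}
\newcommand{\xx}{{\bm\xi}}
\newcommand{\tht}{{\bm\vartheta}}
\newcommand{\Om}{\varOmega}
\newcommand{\Ga}{\varGamma}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\DeclareMathOperator{\dv}{div}

\title[Semi-compressible fluids without pressure diffusion]
{Semi-compressible fluids without pressure diffusion: well-posedness and collapse in two dimensions}
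\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
Semi-compressible fluids have a constant inertia and a convected pressure variable $p$. Their optimal control has relied on pressure diffusion or on hyperviscosity. We remove both in smooth bounded planar domains with Navier boundary conditions. The pressure law $P(p)$ is subject to growth conditions but need not be monotone. We show that a unique global strong solution exists for all regular initial data and all controls in $L^r$, $r>2$, if and only if $\int_0^\infty\dd s/(1+\max(-P(s),0))=\infty$. The linear law and the power laws satisfy this condition. The law of the quadratic stored energy does not, and its pressure can blow up in finite time. For that law and arbitrary $L^2$-data, solutions with vanishing pressure diffusion nevertheless converge strongly, along subsequences, to global weak solutions. These obey the energy equality but may lose almost all of their material. Optimal controls under pointwise pressure constraints are obtained as an application.
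\end{abstract}

\maketitle

\section{Introduction}

A liquid carries pressure waves although its density hardly changes. The semi-compressible models of T.\,Roub\'\i\v cek \cite{Rou21a} reflect this by keeping the inertia constant and letting the pressure evolve by a convective equation. In \cite{Rou21b}, such a model was controlled by a bulk force in two dimensions, with a cost involving the pressure on the wall. The control-to-state mapping was constructed there with the help of a diffusion term $\gamma\Delta p$ in the pressure equation. To drop this term, and to make pointwise pressure constraints meaningful, a viscosity of sixth order was proposed instead. Both devices change the order of the system and call for additional boundary conditions. We ask whether they are needed.

Known results point in different directions. For a three-dimensional visco-elasto-plastic extension of the model, T.\,Eiter \cite{Eit25} obtains weak solutions with stress diffusion, but only energy-variational solutions without it. For planar compressible Navier--Stokes flows, the large-data regularity theorems known to us need a bulk viscosity which is large \cite{DanMuc23} or depends on the density; see \cite{VaiKaz95} and the recent improvements \cite{FHL26,FJLL26,LLY26}. Closest to our setting is the Stokes approximation, which has constant inertia, a power-law pressure, and no convective term in the momentum equation. It is globally solvable in the plane, cf.\ \cite{LiXin06,MKU98} and \cite[Chap.\,8]{Lio98}. Weak solutions of the compressible Navier--Stokes system with non-monotone pressure were constructed in \cite{BreJab18,Fei02} for laws which tend to $+\infty$ under compression. The quadratic stored energy of \cite{Rou21a,Rou21b}, however, leads to a law which tends to $-\infty$.

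We answer the question in smooth bounded planar domains with Navier boundary conditions, without any smallness assumption.
\begin{enumerate}
\item[$(\upalpha)$] Let the pressure law $P$ satisfy the growth conditions \eqref{P}. The model with no diffusion and no hyperviscosity has a unique global strong solution for all regular initial data and all controls in $L^r$, $r>2$, \emph{if and only if} $P$ satisfies the Osgood-type condition \eqref{osgood}. The pressure is then continuous up to the boundary (Theorem~\ref{thm-main}).
\item[$(\upbeta)$] The quadratic stored energy violates this condition. Still, for initial data and controls merely in $L^2$, its diffusive solutions converge strongly as $\gamma\to0$, along subsequences, to global weak solutions with exact energy balance. These continue the strong solutions beyond their blow-up, and they can crush almost all of the material into zero volume (Theorem~\ref{thm-weak}).
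\item[$(\upgamma)$] Under the conditions in $(\upalpha)$, including \eqref{osgood}, every feasible tracking problem of the form \eqref{ocp} has a solution. The wall pressure may enter both the cost and pointwise constraints (Proposition~\ref{prop-control}).
\end{enumerate}
In particular, the linear law $P(p)=p$ gives a bi-linear, energy-consistent and globally well-posed planar model with no regularization. We do not prove uniqueness after a blow-up, and we make no claim in three dimensions.

Several tools are borrowed from compressible flows: the effective viscous flux and the test by the acceleration \cite{Des97,Hof95,Lio98,VaiKaz95}, the subtraction of the velocity generated by the pressure \cite{SWZ11}, and the propagation of an oscillation defect \cite{Lio98,LioMas00}. The main new point is an estimate of the effective flux which needs neither monotonicity of $P$ nor a pointwise bound on $p$, and which therefore survives the blow-up.

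Section~\ref{sec-model} presents the model and its energetics, and Section~\ref{sec-est} the estimate just mentioned. The state problem is solved in Section~\ref{sec-state}, the vanishing-diffusion limit is performed in Section~\ref{sec-weak}, and optimal control is treated in Section~\ref{sec-control}. Section~\ref{sec-rem} collects some remarks.

\section{Semi-compressible fluids with a general pressure law}\label{sec-model}

Let $\Om\subset\R^2$ be a bounded domain with a $C^\infty$-boundary $\Ga$ and outer normal $\nn$. Let $I=[0,T]$ with $T>0$ arbitrary, and $Q=I{\times}\Om$. A dot denotes the partial time derivative, $\EE(\vv)$ is the symmetric part of $\nabla\vv$, and $f^\pm=\max(\pm f,0)$. With constants $\varrho,\nu,\beta>0$ and $b,\gamma\ge0$, we consider
\begin{subequations}\label{sys}\begin{align}
\label{sys1}
&\varrho\dot\vv+\varrho(\vv{\cdot}\nabla)\vv+\frac\varrho2(\dv\vv)\vv-\dv(\nu\EE(\vv))+\nabla P(p)=\uu&&\text{on }Q,\\
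\label{sys2}
&\beta(\dot p+\vv{\cdot}\nabla p)+\dv\vv=\gamma\Delta p&&\text{on }Q,\\
\label{sys3}
&[\nu\EE(\vv)\nn]_{\rm T}+b\vv_{\rm T}=0,\quad\nn{\cdot}\vv=0,\quad\gamma\,\nn{\cdot}\nabla p=0&&\text{on }I{\times}\Ga,\\
&\vv(0)=\vv_0,\quad p(0)=p_0&&\text{on }\Om.
\end{align}\end{subequations}
The subscript T marks the tangential part, and $\frac\varrho2(\dv\vv)\vv$ is Temam's force \cite{Tem69}. The case of interest is $\gamma=0$. Then $\ee^{\beta p}$ solves the continuity equation. We call $\int_\Om\ee^{\beta p}\,\dd x$ the \emph{amount of material}; it does not enter the inertia.

Throughout, we assume
\begin{equation}\label{P}\begin{gathered}
P\in C^1(\R),\qquad|P'|\le C(1+|P|),\\
\sup_{s\le0}P(s)<\infty,\qquad\int_0^\infty\ee^{-\beta s}P^-(s)^2\,\dd s<\infty.
\end{gathered}\end{equation}
Examples are the linear law $P(p)=p$ and the power laws $P(p)=(\ee^{k\beta p}-1)/(k\beta)$ with $k>0$. To either one may add a bounded $C^1$-function with bounded derivative. Another example is the \emph{quadratic law}
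\begin{equation}\label{quad}
P(p)=p-\frac\beta2p^2 .
\end{equation}
We consider $\gamma>0$ only together with \eqref{quad}.

Measuring time in units of $\nu\beta$, length in units of $\nu\sqrt{\beta/\varrho}$, and both $p$ and $P$ in units of $1/\beta$, we may and will assume
$$
\varrho=\nu=\beta=1 .
$$
Choose a constant $c_0$ such that $\varphi:=c_0-P$ is nonnegative on $(-\infty,0]$. For \eqref{quad}, we take $\varphi(p)=\frac12(p-1)^2$. By \eqref{P}, the functions $\ln(1+\varphi^\pm)$ are Lipschitz continuous:
\begin{equation}\label{shift}
1+\varphi^\pm(s)\le\ee^{\ell|s-s'|}\big(1+\varphi^\pm(s')\big)\qquad\text{for all }s,s'\in\R
\end{equation}
with some $\ell>0$. For $j=1,2$, define
$$
\psi_j(p)=\int_p^\infty\ee^{p-s}\varphi^+(s)^j\,\dd s+\int_{-\infty}^p\ee^{p-s}\varphi^-(s)^j\,\dd s\ \ge0 .
$$
Both integrals are finite. Differentiating, and using \eqref{shift} on $[p-1,p+1]$, we find
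\begin{equation}\label{psi}
\psi_j-\psi_j'=\varphi|\varphi|^{j-1}\qquad\text{and}\qquad|\varphi|^j\le C(1+\psi_j).
\end{equation}
For the quadratic law, $\psi_1=\frac12(p^2+1)$, $\psi_2''=3(1+p^2)$, and $\psi_2\le C(1+\varphi^2)$.

We abbreviate
\begin{gather*}
d=\dv\vv,\qquad\NN=(\vv{\cdot}\nabla)\vv+\tfrac12d\,\vv,\qquad\xx=\sqrt\gamma\,\nabla p,\\
a(\vv,\ww)=\int_\Om\EE(\vv){:}\EE(\ww)\,\dd x+\int_\Ga b\,\vv{\cdot}\ww\,\dd S,
\end{gather*}
and write $\varphi$, $\psi_j$ for $\varphi(p)$, $\psi_j(p)$. Equation \eqref{sys2} gives
\begin{equation}\label{renorm}
\ddt\int_\Om\psi_j\,\dd x=\int_\Om\varphi|\varphi|^{j-1}d-\psi_j''|\xx|^2\,\dd x,
\end{equation}
where terms containing $\xx$ are absent if $\gamma=0$. Since $\int_\Om\NN{\cdot}\vv\,\dd x=0$, testing \eqref{sys1} by $\vv$ and using \eqref{renorm} with $j=1$ yields the energy balance
\begin{equation}\label{energy}
\ddt\int_\Om\underbrace{\tfrac12|\vv|^2+\psi_1(p)}_{\substack{\text{kinetic and}\\\text{stored energy}}}\dd x
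+\underbrace{a(\vv,\vv)+\int_\Om|\xx|^2\,\dd x}_{\text{dissipation rate}}=\int_\Om\uu{\cdot}\vv\,\dd x .
\end{equation}
For the linear law with $c_0=0$, the stored energy is $\psi_1=\ee^p-1-p$.

\begin{remark}[{\sl The sign of the quadratic term}]\label{rem-sign}
In \cite{Rou21b}, the momentum equation is printed with $p+\frac\beta2p^2$. With that sign, the tests by $\vv$ and $p$ leave the term $\beta\int_\Om p^2\dv\vv\,\dd x$ on the right-hand side. The energy balance with stored energy $\frac\beta2p^2$, on which the analysis there rests, holds for the sign in \eqref{quad}. We therefore regard \eqref{quad} as the intended law. For the other sign, see Remark~\ref{rem-plus}.
\end{remark}

\section{A-priori estimates in two dimensions}\label{sec-est}

We write $\|\cdot\|_s$ for the norm of $L^s(\Om)$, and $H^1_\nn$ for the $H^1$-fields tangent to $\Ga$. Let $\nabla^\perp=(-\partial_2,\partial_1)$ and $\omega=\partial_1v_2-\partial_2v_1$. Let $D_s$ consist of the $W^{2,s}$-fields which satisfy the first two conditions in \eqref{sys3}. We fix
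$$
2<r<3 .
$$
The upper bound is no restriction on the data, as $Q$ is bounded. Put
\begin{align*}
&\mathcal V=W^{1,r}(I;L^r(\Om;\R^2))\cap L^r(I;D_r),\qquad\mathcal U=L^r(Q;\R^2),\\
&\mathcal P=C(I;W^{1,r}(\Om))\cap W^{1,\infty}(I;L^r(\Om)),\\
&X=\{\vv\in W^{2-2/r,r}(\Om;\R^2);\ \nn{\cdot}\vv=0\text{ on }\Ga\}.
\end{align*}
A \emph{strong solution} for $\gamma=0$ is a solution in $\mathcal V{\times}\mathcal P$, and similarly on subintervals of $I$. The space $\mathcal P$ embeds compactly into $C(\bar Q)$.

Besides the Korn and Gagliardo--Nirenberg inequalities, we use three classical facts. First, $A\vv:=\vv-\dv\EE(\vv)$ is an isomorphism $D_s\to L^s$ for $1<s<\infty$, and tangential fields satisfy
\begin{equation}\label{divcurl}
\|\vv\|_{W^{k+1,s}}\le C\big(\|d\|_{W^{k,s}}+\|\omega\|_{W^{k,s}}+\|\vv\|_2\big),\qquad k=0,1,
\end{equation}
cf.\ \cite{ADN64}. Second, tangential fields satisfy the inequality of Beale--Kato--Majda type
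\begin{equation}\label{bkm}
\|\nabla\vv\|_\infty\le C\big(1+\|\vv\|_2+\|d\|_\infty+\|\omega\|_\infty\big)\ln\big(\ee+\|\vv\|_{W^{2,r}}\big),
\end{equation}
cf.\ \cite{BKM84,FLL22}; a multiply connected domain only adds a finite-dimensional space of smooth harmonic fields. Third, for ${\bm f}\in\mathcal U$ and $\zz_0\in X$, the problem $\dot\zz+A\zz={\bm f}$, $\zz(0)=\zz_0$ has a unique solution in $\mathcal V$, and
\begin{equation}\label{maxreg}
\|\zz\|_{\mathcal V}+\|\zz\|_{C(I;X)}\le C\big(\|{\bm f}\|_{\mathcal U}+\|\zz_0\|_X\big),
\end{equation}
with the same constant on shorter intervals, cf.\ \cite[Chap.\,VII]{LSU68}. No further compatibility condition occurs because $r<3$.

For $\gamma>0$, the law \eqref{quad}, and $\vv_0,p_0,\uu$ in $L^2$, the system has a unique weak solution in $C(I;L^2)\cap L^2(I;H^1)\subset L^4(Q)$, as in \cite[Lemma~3.1]{Rou21b}. It satisfies \eqref{energy}, and it belongs to $H^1(t_0,T;L^2)\cap L^2(t_0,T;H^2)$ for each $t_0>0$. Indeed, the system is semilinear parabolic for $U=(\vv,p)$, with lower-order terms bounded by $C(1+|U|)|\nabla U|$. As for the planar Navier--Stokes equations, one tests its Galerkin approximation in eigenfunctions by $tA\vv$ and $-t\Delta p$. This regularity justifies the computations below.

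The central quantity is the effective viscous flux
$$
F=d+\varphi(p).
$$
One has $\dv\EE(\vv)=\nabla d+\frac12\nabla^\perp\omega$. The Navier condition reads $\frac12\omega=(\kappa-b)\vv{\cdot}\nn^\perp$ on $\Ga$, where $\kappa$ is the curvature. Extend $(\kappa-b)\nn^\perp$ to a smooth field $\hh$ on $\bar\Om$ and put $G=\frac12\omega-\hh{\cdot}\vv$. Then \eqref{sys1} becomes
$$
\nabla F+\nabla^\perp G=\dot\vv+\NN-\uu-\nabla^\perp(\hh{\cdot}\vv),\qquad G|_\Ga=0 .
$$
The left-hand side is a Helmholtz decomposition. Hence, for $s=2$ and $s=r$,
\begin{equation}\label{helm}
\|\nabla F\|_s+\|\nabla\omega\|_s\le C\big(\|\dot\vv\|_s+\|\NN\|_s+\|\uu\|_s+\|\vv\|_{W^{1,s}}\big).
\end{equation}

We introduce the functions of time
\begin{gather*}
g=1+\|\vv\|_{H^1}^2+\|\xx\|_2^2,\qquad Y=g+\int_\Om\psi_2\,\dd x,\qquad R=gY+\|\uu\|_2^2,\\
Z_0=\|\dot\vv\|_2^2+\|d\|_3^3,\qquad Z=Z_0+\|\gamma\Delta p\|_2^2 .
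\end{gather*}
By \eqref{energy}, \eqref{psi} and Korn's inequality,
\begin{equation}\label{basic}
\sup_t\big(\|\vv\|_2+\|\varphi\|_1\big)+\int g\,\dd t\le C .
\end{equation}
Here and in the next lemma, constants depend only on $\Om$, $T$, $b$, $P$, and a bound for $\|\vv_0\|_2+\|\psi_1(p_0)\|_1+\|\uu\|_{L^2(Q)}$.

\begin{lemma}[Second energy inequality]\label{lem-second}
Let $(\vv,p)$ be either a strong solution with $\gamma=0$ on some $[0,T']\subset I$, or the weak solution for the quadratic law with $0<\gamma\le1$. Then
\begin{equation}\label{coerc}
\|F\|_{H^1}^2+\|\nabla\vv\|_3^3+\|\varphi\|_3^3\le C(Z_0+R).
\end{equation}
Moreover, there is a function $\mathcal Y$, locally absolutely continuous for $t>0$ (and up to $t=0$ if $\gamma=0$), such that, with some $c>0$,
\begin{equation}\label{second}
cY\le\mathcal Y\le CY\qquad\text{and}\qquad\ddt\mathcal Y+cZ\le CR .
\end{equation}
\end{lemma}

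The point is that $R$ contains $gY$ rather than $Y^2$, and $g$ is integrable by \eqref{basic}.

\begin{proof}
\emph{Step 1: bounds at a fixed time.} We have $\|F\|_2^2\le CY$, $g^2\le R$, and $\|\vv\|_6^6\le C\|\vv\|_2^2\|\vv\|_{H^1}^4\le CR$. Thus
\begin{equation}\label{N}
\|\NN\|_2^2\le C\|\vv\|_6^2\|\nabla\vv\|_3^2\le\epsilon\|\nabla\vv\|_3^3+C_\epsilon R .
\end{equation}
By \eqref{divcurl} and $\|\omega\|_3^3\le C\|\omega\|_2^2\|\omega\|_{H^1}$,
$$
\|\nabla\vv\|_3^3\le C\big(\|d\|_3^3+\|\omega\|_{H^1}^2+R\big).
$$
Insert these two estimates into the square of \eqref{helm} with $s=2$ and take $\epsilon$ small. This bounds $\|F\|_{H^1}^2+\|\omega\|_{H^1}^2+\|\nabla\vv\|_3^3$ by $C(Z_0+R)$. Next, $\|\varphi\|_3^3\le4\|d\|_3^3+4\|F\|_3^3$, and
\begin{align*}
\|F\|_3^3\le C\|F\|_2^2\|F\|_{H^1}
&\le C\big(g+\|\varphi\|_1^{1/2}\|\varphi\|_3^{3/2}\big)\|F\|_{H^1}\\
&\le\tfrac18\|\varphi\|_3^3+C\big(\|F\|_{H^1}^2+R\big).
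\end{align*}
This proves \eqref{coerc}. From \eqref{coerc}, \eqref{N} and $\|F\|_4^2\le C\|F\|_2\|F\|_{H^1}$, we obtain for every $\epsilon>0$
\begin{equation}\label{small}
\|\NN\|_2^2+\int_\Om F^2\big(|d|+|\xx|\big)\,\dd x\le\epsilon Z+C_\epsilon R .
\end{equation}
If $\gamma>0$, the Neumann condition gives $\|\nabla^2p\|_2\le C\|\Delta p\|_2$ and
$$
\|\nabla p\|_3^3=-\int_\Om(p-1)\dv(|\nabla p|\nabla p)\,\dd x\le C\|p-1\|_6\|\nabla p\|_3\|\Delta p\|_2 .
$$
Consequently,
\begin{equation}\label{xi}
\|\xx\|_3^2\le C\|\varphi\|_3^{1/2}\|\gamma\Delta p\|_2\qquad\text{and}\qquad\|\xx\|_3^3\le C(Z+R).
\end{equation}

\emph{Step 2: the test by $\dot\vv$.} Put $\mathcal F=\frac12a(\vv,\vv)+\int_\Om\varphi d+\frac12\varphi^2\,\dd x$. Testing \eqref{sys1} by $\dot\vv$ gives
$$
\ddt\mathcal F+\|\dot\vv\|_2^2=\int_\Om(\uu-\NN){\cdot}\dot\vv+\dot\varphi F\,\dd x .
$$
By \eqref{sys2},
\begin{equation}\label{phi}
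\dot\varphi+\dv(\varphi\vv)=(\varphi-\varphi')d+\gamma\varphi'\Delta p,
\end{equation}
and therefore
$$
\int_\Om\dot\varphi F\,\dd x=\int_\Om\varphi\vv{\cdot}\nabla F+(\varphi-\varphi')dF-F|\xx|^2-\sqrt\gamma\,(p-1)\xx{\cdot}\nabla F\,\dd x .
$$
We use $|\varphi-\varphi'|\le C(1+|\varphi|)$, $\|dF\|_1\le CR$, and Young's inequality in the forms
\begin{align*}
|\varphi\vv{\cdot}\nabla F|&\le\epsilon\big(|\varphi|^3+|\nabla F|^2\big)+C_\epsilon|\vv|^6,\\
|\varphi dF|+|F||\xx|^2&\le\epsilon\big(|\varphi|^3+|d|^3+|\xx|^3\big)+C_\epsilon F^2\big(|d|+|\xx|\big),\\
|(p-1)\xx{\cdot}\nabla F|&\le\epsilon|\nabla F|^2+C_\epsilon(1+p^2)|\xx|^2 .
\end{align*}
With Step 1, and after renaming $\epsilon$, we arrive at
\begin{equation}\label{I}
\ddt\mathcal F+\frac12\|\dot\vv\|_2^2\le\epsilon Z+C_\epsilon\Big(R+\int_\Om(1+p^2)|\xx|^2\,\dd x\Big).
\end{equation}

\emph{Step 3: the cubic dissipation.} Where $\varphi d\le0$, we have $\varphi|\varphi|d=-\varphi^2|d|$. Where $\varphi d>0$, we have $|\varphi|\le|F|$. Since $\varphi^2\ge\frac12d^2-F^2$, in both cases
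$$
\varphi|\varphi|d\le-\varphi^2|d|+2F^2|d|\le-\tfrac12|d|^3+3F^2|d| .
$$
Hence \eqref{renorm} with $j=2$ and \eqref{small} give, for every $\epsilon'>0$,
\begin{equation}\label{II}
\ddt\int_\Om\psi_2\,\dd x+\frac12\|d\|_3^3+3\int_\Om(1+p^2)|\xx|^2\,\dd x\le\epsilon'Z+C_{\epsilon'}R .
\end{equation}

\emph{Step 4: the diffusion.} If $\gamma>0$, test \eqref{sys2} by $-\gamma\Delta p$. The boundary terms vanish, and
$$
\frac12\ddt\|\xx\|_2^2+\|\gamma\Delta p\|_2^2=\int_\Om\gamma d\,\Delta p-\nabla\vv{:}(\xx{\otimes}\xx)+\frac12d|\xx|^2\,\dd x .
$$
By \eqref{xi}, the right-hand side is at most $(\|d\|_2+C\|\nabla\vv\|_3\|\varphi\|_3^{1/2})\|\gamma\Delta p\|_2$. So \eqref{coerc} gives, with some $C_1\ge1$,
\begin{equation}\label{III}
\ddt\|\xx\|_2^2+\|\gamma\Delta p\|_2^2\le C_1(Z_0+R).
\end{equation}

\emph{Step 5: summation.} Let $\delta=1/(4C_1)$, $\epsilon=\delta/4$, and
$$
\mathcal Y=\mathcal F+C_2\int_\Om\psi_2\,\dd x+\delta\|\xx\|_2^2+C_3 .
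$$
As $|\EE(\vv)|^2\ge\frac12d^2$, we have $\mathcal F\ge\frac14a(\vv,\vv)-\frac32\|\varphi\|_2^2$. By \eqref{psi}, \eqref{basic} and Korn's inequality, $\mathcal Y$ is comparable with $Y$ if $C_2\ge\max(1,C_\epsilon)$ and then $C_3$ are large. Take $\epsilon'=\delta/(4C_2)$ and add \eqref{I}, $C_2$ times \eqref{II}, and $\delta$ times \eqref{III}. The result is $\ddt\mathcal Y+\frac\delta2Z\le CR$.
\end{proof}

\begin{lemma}[The flux is bounded independently of $\sup p$]\label{lem-flux}
Let $(\vv,p)$ be a strong solution with $\gamma=0$ on $[0,T']\subset I$, and let
\begin{equation}\label{M}
\|\vv_0\|_X+\|\uu\|_{\mathcal U}+\|\psi_1(p_0)+\psi_2(p_0)\|_1+\|\nabla\varphi(p_0)\|_{3/2}\le M .
\end{equation}
Then, with $K$ depending only on $M$, $\Om$, $T$, $b$, $r$, and $P$,
$$
\sup_{t\le T'}\|\vv\|_{H^1}+\int_0^{T'}\|\dot\vv\|_r^r+\|F\|_{W^{1,r}}^r+\|\omega\|_{W^{1,r}}^r+\|F\|_\infty\,\dd t\le K .
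$$
\end{lemma}

\begin{proof}
We may write $T'=T$. By Lemma~\ref{lem-second} and Gronwall's inequality, $\nabla\vv$ and $\varphi$ are bounded in $L^\infty(I;L^2)\cap L^3(Q)$. Thus $\vv$ is bounded in every $L^s(Q)$ with $s<\infty$. As $r<3$, both $\NN$ and $\varphi\vv$ are bounded in $L^r(Q)$.

The function $f=(\varphi-\varphi')d$ is bounded in $L^\infty(I;L^1)\cap L^{3/2}(Q)$. Let $\frac1s=\frac12+\frac1r$. Then $\|f\|_s\le\|f\|_1^{1-\theta}\|f\|_{3/2}^\theta$ with $r\theta=\frac32(r-2)<\frac32$, so $f$ is bounded in $L^r(I;L^s)$.

Put $\ww=A^{-1}\nabla\varphi$. For $\bm\phi\in D_{r'}$, the symmetry of $A$ and \eqref{phi} give
$$
\ddt\int_\Om\ww{\cdot}A\bm\phi\,\dd x=-\int_\Om\varphi\vv{\cdot}\nabla\dv\bm\phi+f\dv\bm\phi\,\dd x .
$$
Since $W^{1,r'}(\Om)\subset L^{s'}(\Om)$, duality yields $\|\dot\ww\|_r\le C(\|\varphi\vv\|_r+\|f\|_s)$. Hence $\dot\ww$ is bounded in $L^r(Q)$. The field $\zz=\vv-\ww\in\mathcal V$ solves
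$$
\dot\zz+A\zz=\uu-\NN+\vv-\dot\ww .
$$
Moreover, $\|\ww(0)\|_X\le C\|\nabla\varphi(p_0)\|_{3/2}$ because $W^{2,3/2}(\Om)\subset W^{2-2/r,r}(\Om)$. By \eqref{maxreg}, $\dot\zz$, and hence $\dot\vv$, is bounded in $L^r(Q)$. We conclude by \eqref{helm} with the exponent $r$ and by $W^{1,r}(\Om)\subset C(\bar\Om)$.
\end{proof}

\section{The state problem: well-posedness or collapse}\label{sec-state}

Let $\gamma=0$. A velocity in $\mathcal V$ belongs to $L^1(I;C^1(\bar\Om))$ and is tangent to $\Ga$, so it generates a flow on $\bar\Om$. Along each trajectory, \eqref{sys2} reads
\begin{equation}\label{ode}
\ddt p=\varphi(p)-F .
\end{equation}
By Lemma~\ref{lem-flux}, $F$ is an integrable perturbation of this scalar equation. This suggests the condition
\begin{equation}\label{osgood}
\int_0^\infty\frac{\dd s}{1+P^-(s)}=\infty,
\end{equation}
in which $P^-$ may equivalently be replaced by $\varphi^+$. It holds whenever $P$ is bounded below on $[0,\infty)$, and it fails for \eqref{quad}.

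\begin{theorem}[Sharp criterion for global well-posedness]\label{thm-main}
Let $\Om\subset\R^2$ be smooth and bounded, $\gamma=0$, $2<r<3$, and let $P$ satisfy \eqref{P}. Let $\vv_0\in X$ and $p_0\in W^{1,r}(\Om)$.
\begin{enumerate}
\item[(i)] For every $\uu\in\mathcal U$, there is a unique maximal strong solution of \eqref{sys}. Its pressure is bounded below, and its norm in $\mathcal V{\times}\mathcal P$ is bounded in terms of the norms of the data and $\sup p$. Either the solution exists on $I$, or it exists on some $[0,T_*)$ with $T_*\le T$ and $p$ is unbounded above there. We call the latter a \emph{collapse}.
\item[(ii)] If \eqref{osgood} holds, there is no collapse. The mapping $\uu\mapsto(\vv,p):\mathcal U\to\mathcal V{\times}\mathcal P$ is bounded on bounded sets. On such sets it is Lipschitz continuous from the $L^2(Q)$-norm to $(C(I;L^2)\cap L^2(I;H^1))\times C(I;L^2)$. Weak convergence of controls implies uniform convergence of pressures on $\bar Q$.
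\item[(iii)] If \eqref{osgood} fails, let $T_1\in(0,T]$ and a bounded set $\mathcal B\subset\mathcal U$ be given. One can add to $p_0$ a function from $C_{\rm c}^\infty(\Om)$, with arbitrarily small support and $W^{1,3/2}$-norm, so that the solution collapses before $T_1$ for every $\uu\in\mathcal B$.
\end{enumerate}
\end{theorem}

In (iii), one may take $\vv_0=0$, $p_0=0$ and $\mathcal B=\{0\}$. Thus collapse occurs from smooth data without any force.

\begin{proof}
\emph{Step 1: local existence.} For a given $\vv\in\mathcal V$, the method of characteristics solves \eqref{sys2} in $\mathcal P$, with
\begin{equation}\label{gradp}\begin{gathered}
\|p(t)\|_\infty\le\|p_0\|_\infty+\int_0^t\|d\|_\infty\,\dd t',\\
\ddt\|\nabla p\|_r\le C\|\nabla\vv\|_\infty\|\nabla p\|_r+\|\nabla d\|_r .
\end{gathered}\end{equation}
Let $\zz$ solve $\dot\zz+A\zz=\uu+\vv-\NN+\nabla\varphi(p)$ with $\zz(0)=\vv_0$. Consider on $[0,T']$ the set of those $\vv$ with $\vv(0)=\vv_0$ for which the left-hand side of \eqref{maxreg} is at most $C(\|\uu\|_{\mathcal U}+\|\vv_0\|_X+1)$. This set is nonempty, convex and weakly compact. On it, $\vv-\NN+\nabla\varphi(p)$ is bounded in $L^\infty(0,T';L^r)$, by \eqref{gradp} and $X\subset W^{1,r}\subset L^\infty$. So $\vv\mapsto\zz$ maps the set into itself if $T'$ is small, depending only on the norms of the data. The mapping is weakly sequentially continuous, because $\mathcal V$ and $\mathcal P$ embed compactly into $C(\bar Q)$ and both linear problems have unique solutions. The Schauder--Tikhonov theorem gives a strong solution on $[0,T']$.

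\emph{Step 2: uniqueness and stability.} For two solutions, write $\vv_{12}=\vv_1-\vv_2$ and so on. Testing the differences of the equations by $\vv_{12}$ and $p_{12}$ gives
\begin{align}\label{diff}
&\frac12\ddt\big(\|\vv_{12}\|_2^2+\|p_{12}\|_2^2\big)+a(\vv_{12},\vv_{12})\\
&\nonumber\quad=\int_\Om\Big(\uu_{12}-(\vv_{12}{\cdot}\nabla)\vv_2-\frac12d_{12}\vv_2\Big){\cdot}\vv_{12}-\big(d_{12}+\vv_{12}{\cdot}\nabla p_2\big)p_{12}\,\dd x\\
&\nonumber\qquad+\int_\Om\frac12d_1p_{12}^2-\big(\varphi(p_1)-\varphi(p_2)\big)d_{12}\,\dd x .
\end{align}
Here $\|\vv_{12}{\cdot}\nabla p_2\|_2\le C\|\vv_{12}\|_{H^1}\|\nabla p_2\|_r$, the functions $\vv_i$ and $p_i$ are bounded, and $\nabla\vv_i\in L^1(I;L^\infty)$. The inequalities of Korn, Young and Gronwall give uniqueness. They also give the Lipschitz estimate of (ii) for solutions bounded in $\mathcal V{\times}\mathcal P$.

\emph{Step 3: continuation.} Since $\varphi\ge0$ on $(-\infty,0]$, \eqref{ode} and Lemma~\ref{lem-flux} give $p\ge-\|p_0\|_\infty-K$. Suppose that $p$ is also bounded above on the interval of existence. The function $k=1+\|F\|_{W^{1,r}}+\|\omega\|_{W^{1,r}}$ is bounded in $L^r$ in time. From $d=F-\varphi(p)$, \eqref{divcurl} and \eqref{bkm},
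$$
\|\vv\|_{W^{2,r}}\le C\big(k+\|\nabla p\|_r\big),\qquad\|\nabla\vv\|_\infty\le Ck\ln\big(\ee+k+\|\nabla p\|_r\big).
$$
By \eqref{gradp}, $y=\ln(\ee+\|\nabla p\|_r)$ satisfies $\dot y\le Ck\ln(\ee+k)\,y$, and the coefficient is integrable. This bounds $(\vv,p)$ in $\mathcal V{\times}\mathcal P$, and $\vv(t)$ in $X$ by \eqref{maxreg}. Step 1 then continues the solution to $I$, which proves (i).

\emph{Step 4: proof of} (ii). Along a trajectory, put $y=p+\int_0^tF\,\dd t'$. Then
\begin{equation}\label{y}
|y-p|\le K\qquad\text{and}\qquad\dot y=\varphi(p).
\end{equation}
By \eqref{shift}, $\dot y\le\ee^{\ell K}(1+\varphi^+(y))$. Hence
$$
\int_{\|p_0\|_\infty}^{y(t)}\frac{\dd s}{1+\varphi^+(s)}\le\ee^{\ell K}T .
$$
Under \eqref{osgood}, this bounds $p$ from above, uniformly for bounded sets of controls. Steps 2 and 3 give the global solution and the stated estimates. If $\uu_k\rightharpoonup\uu$, the compact embeddings into $C(\bar Q)$ allow us to pass to the limit in \eqref{sys}, and uniqueness identifies the limit.

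\emph{Step 5: proof of} (iii). Now $1/(1+\varphi^+)$ is integrable on $(0,\infty)$. By \eqref{shift} it tends to zero, so $\varphi\ge1$ on some $[s_0,\infty)$. Choose $M$ such that \eqref{M} holds with $M-1$ for all $\uu\in\mathcal B$, and let $K$ be the constant of Lemma~\ref{lem-flux} for $M$. Then choose $L>s_0+K$ such that
$$
2\ee^{\ell K}\int_L^\infty\frac{\dd s}{1+\varphi^+(s)}<T_1 .
$$
Take $x_0\in\Om$ and $\zeta\in C_{\rm c}^\infty(\R^2)$ with $\zeta(0)=L-p_0(x_0)$, and add $\zeta_\epsilon=\zeta((\cdot-x_0)/\epsilon)$ to $p_0$. The functions $\zeta_\epsilon$ are uniformly bounded, their supports shrink to $x_0$, and $\|\nabla\zeta_\epsilon\|_{3/2}=O(\epsilon^{1/3})$. For small $\epsilon$, the new data therefore satisfy \eqref{M} with the same $M$.

On the trajectory issuing from $x_0$, \eqref{y} holds with $y(0)=L$. As long as $y\ge s_0+K$, we have
$$
\dot y\ge\tfrac12\big(1+\varphi^+(p)\big)\ge\tfrac12\ee^{-\ell K}\big(1+\varphi^+(y)\big).
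$$
So $y$ increases and, by the choice of $L$, cannot stay finite until $T_1$. By (i), the solution collapses before $T_1$.
\end{proof}

\section{The quadratic stored energy beyond the collapse}\label{sec-weak}

For the quadratic law, strong solutions thus do not define a control-to-state mapping when $\gamma=0$. We now determine what becomes of the diffusive states of \cite{Rou21b} as $\gamma\to0$, for the same class of initial data and controls as there.

A \emph{weak solution} for $\gamma=0$ is a pair $\vv\in C(I;L^2)\cap L^2(I;H^1_\nn)$, $p\in C(I;L^2)\cap L^4(Q)$ which attains the initial data and satisfies
\begin{align*}
\ddt\int_\Om\vv{\cdot}\bm\phi\,\dd x+a(\vv,\bm\phi)&=\int_\Om P(p)\dv\bm\phi+(\uu-\NN){\cdot}\bm\phi\,\dd x,\\
\ddt\int_\Om p\,\zeta\,\dd x&=\int_\Om p\,\vv{\cdot}\nabla\zeta+(p-1)d\,\zeta\,\dd x
\end{align*}
for all $\bm\phi\in H^1_\nn$ and $\zeta\in C^1(\bar\Om)$.

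We will use renormalization \cite{DiPLio89} in the following form. Let $\vv\in L^2(I;H^1_\nn)$, $z\in L^2$ and $f\in L^1$ satisfy $\dot z+\dv(z\vv)=zd+f$ in distributions on a cylinder $J{\times}\Om$. Then
\begin{equation}\label{DL}
\partial_t\theta(z)+\dv(\theta(z)\vv)=\theta(z)d+\theta'(z)f
\end{equation}
for $\theta\in C^1$ with $\theta$ and $\theta'$ bounded. The proof is by mollification in $x$ and the commutator lemma. It also turns an inequality into an inequality if $\theta'\ge0$, and it allows $\theta$ to depend on time. By truncation, $\theta(z)=z^2/2$ is admissible if $z\in L^4$ and $f\in L^{4/3}$.

One may integrate \eqref{DL} over $\Om$ without a boundary term. Indeed, with $\delta_\Ga={\rm dist}(\cdot,\Ga)$, Hardy's inequality gives $\vv{\cdot}\nabla\delta_\Ga/\delta_\Ga\in L^2$ near $\Ga$, so the error caused by a cut-off tends to zero. The integrated form holds between almost all times, and between all times if $z$ is weakly continuous in $L^2(\Om)$.

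\begin{theorem}[Vanishing diffusion and loss of material]\label{thm-weak}
Let $\Om\subset\R^2$ be smooth and bounded, let $P$ be the quadratic law \eqref{quad}, and let $\vv_0,p_0\in L^2(\Om)$. Let $\gamma_k\to0+$ and $\uu_k\rightharpoonup\uu$ in $L^2(Q;\R^2)$. Then a subsequence of the corresponding solutions $(\vv_k,p_k)$ converges strongly in $L^2(Q)$ to a weak solution $(\vv,p)$ for $\gamma=0$. Moreover:
\begin{enumerate}
\item[(i)] The energy balance \eqref{energy}, with $\xx=0$, holds as an equality on every subinterval of $I$, and
$$
\sqrt t\,\vv\in L^\infty(I;H^1),\qquad\sqrt t\,\dot\vv\in L^2(Q),\qquad\sqrt t\,F\in L^2(I;H^1).
$$
\item[(ii)] If the data are as in Theorem~\ref{thm-main}, then $(\vv,p)$ coincides with the strong solution as long as the latter exists.
\item[(iii)] With $C$ depending only on $\Om$, $T$, $b$, and a bound for the $L^2$-norms of $\vv_0$, $p_0$ and the $\uu_k$,
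\begin{equation}\label{mass}
\int_\Om\ee^{p(t)}\,\dd x\le\ee^{C/t}\qquad\text{for all }0<t\le T .
\end{equation}
\end{enumerate}
\end{theorem}

Strong solutions conserve the amount of material, but the bound \eqref{mass} does not depend on its initial value. Take a smooth $0\le p_0\le L$ which equals $L$ on a disc of area $\ee^{-L/2}$ and vanishes outside the doubled disc. Then $\|p_0\|_2\to0$ as $L\to\infty$, while $\int_\Om\ee^{p_0}\,\dd x\ge\ee^{L/2}$. So at any prescribed $t>0$, an arbitrarily small fraction of the material is left, although the energy balance has no defect.

\begin{proof}
We may assume $\gamma_k\le1$. Write $q=p-1$, so that $\varphi=q^2/2$.

\emph{Step 1: estimates for $L^2$-data, uniform in $\gamma$.} We omit the index $k$ in this step. The function $B(t,q)=\varphi/(1+t\varphi)$ satisfies $\partial_tB=-B^2$, $|\partial_qB|\le|q|$ and $|\partial_q^2B|\le5$. By \eqref{sys2},
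$$
\ddt\int_\Om B\,\dd x+\|B\|_2^2=\int_\Om(B-\partial_qB)d-\partial_q^2B\,|\xx|^2\,\dd x\le\frac12\|B\|_2^2+Cg .
$$
As $0\le B\le\varphi$, \eqref{basic} bounds $B$ in $L^2(Q)$. For $\varLambda\ge1$, split $\Om$ according to whether $t\varphi\le\varLambda$. This gives
$$
\|\varphi\|_2^2\le(1+\varLambda)^2\|B\|_2^2+\frac t\varLambda\|\varphi\|_3^3 .
$$
Since $\psi_2\le C(1+\varphi^2)$, \eqref{coerc} implies
\begin{equation}\label{Ysplit}
\mathcal Y\le C\big(g+\varLambda^2\|B\|_2^2\big)+\frac{Ct}\varLambda(Z+R).
\end{equation}
Multiply \eqref{second} by $t$ and fix $\varLambda$ large. Then
$$
\ddt(t\mathcal Y)+\frac c2\,tZ\le Cg\,t\mathcal Y+C\big(g+\|B\|_2^2+\|\uu\|_2^2\big).
$$
For fixed $\gamma>0$ we have $\mathcal Y\in L^1(I)$, because $p\in L^4(Q)$. So $t\mathcal Y(t)\to0$ along a sequence $t\to0$. Gronwall's inequality, followed by \eqref{Ysplit} and \eqref{coerc}, yields
\begin{equation}\label{unif}
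\sup_{t\in I}tY+\int_0^TY+t\big(Z+\|F\|_{H^1}^2+\|\nabla\vv\|_3^3+\|\varphi\|_3^3\big)\,\dd t\le C .
\end{equation}
In particular, $p_k$ is bounded in $L^4(Q)$.

\emph{Step 2: the oscillation defect.} We pass to a subsequence and denote weak limits by bars. By \eqref{basic}, \eqref{unif} and the equations, $(\vv_k,p_k)\to(\vv,p)$ in $C(I;L^2_{\rm weak})$, and $\vv_k\to\vv$ weakly in $L^2(I;H^1)$ and strongly in $L^2(Q)$. Also $\varphi_k\rightharpoonup\overline\varphi$ in $L^2(Q)$. Put
$$
W=\overline\varphi-\tfrac12q^2=\tfrac12\big(\overline{p^2}-p^2\big)\ge0 .
$$
We have to show $W=0$.

Let $J=[t_0,T]$ with $t_0>0$. On $J{\times}\Om$, the sequence $q_k$ is bounded in $L^6$, and $\varphi_k$ and $d_k$ are bounded in $L^3$. By \eqref{phi},
$$
\dot F_k=\dv(\dot\vv_k-\varphi_k\vv_k)+(\varphi_k-q_k)d_k+q_k\gamma_k\Delta p_k
$$
is bounded in $L^{3/2}(J;W^{-1,3/2})$. By the Aubin--Lions theorem, $F_k\to F=d+\overline\varphi$ strongly in $L^2(J{\times}\Om)$. Define
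$$
\sigma=\overline{q\varphi}-q\,\overline\varphi\qquad\text{and}\qquad V=\overline{\varphi^2}-\overline\varphi^{\,2}.
$$
For each $\lambda\in\R$, the weak limit of $(\lambda(q_k-q)+\varphi_k-\overline\varphi)^2$ is nonnegative, so $\sigma^2\le2WV$. Since $d_k=F_k-\varphi_k$,
$$
\overline{qd}=qd-\sigma\qquad\text{and}\qquad\overline{\varphi d}=\overline\varphi\,d-V .
$$
We pass to the limit in \eqref{sys2} and in \eqref{phi}, using $\gamma q\Delta q\le\gamma\Delta\varphi$ in the latter:
\begin{align*}
\dot q+\dv(q\vv)&=qd-d-\sigma,\\
\partial_t\overline\varphi+\dv(\overline\varphi\,\vv)&\le\overline\varphi\,d-V-qd+\sigma .
\end{align*}
Renormalize the first relation by $q^2/2$ and subtract it from the second. We obtain
\begin{equation}\label{W}
\dot W+\dv(W\vv)\le Wd-V+p\,\sigma\le Wd+\tfrac12p^2W
\end{equation}
in distributions on $(0,T){\times}\Om$. Furthermore, \eqref{energy} gives for a.a.\ $t$
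$$
\|\vv(t)\|_2^2+\|p(t)\|_2^2+2\|W(t)\|_1\le\|\vv_0\|_2^2+\|p_0\|_2^2+C\sqrt t .
$$
By weak continuity and lower semicontinuity of the norms, $\|W(t)\|_1\to0$ as $t\to0$ outside a null set.

\emph{Step 3: the defect vanishes.} The coefficients in \eqref{W} are unbounded. We therefore estimate the area $m(t)=|\{W(t)>0\}|$ instead of a norm of $W$. Apply \eqref{DL} with $\theta(W)=W/(W+\delta)$. The term $p^2\delta W/(W+\delta)^2$ tends to zero in $L^1(Q)$ as $\delta\to0$. Hence
$$
m(t)\le m(s)+\int_s^t\!\int_{\{W>0\}}d\,\dd x\,\dd t'
$$
for all $s<t$ outside a null set. Letting $s\to0$ before $\delta\to0$, we see that this holds also for $s=0$ with $m(0):=0$. By H\"older's inequality, the inner integral is at most $\|d^+\|_\lambda m^{1-1/\lambda}$. Integrating this inequality of Bihari type, we get for every $\lambda\ge2$
\begin{equation}\label{bihari}
m(t)^{1/\lambda}\le m(s)^{1/\lambda}+\frac1\lambda\int_s^t\|d^+\|_\lambda\,\dd t' .
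\end{equation}
The choice $\lambda=2$ and $s=0$ shows that $m(t)\le Ct$.

Now we use $d=F-\overline\varphi\le F$ and Trudinger's inequality
\begin{equation}\label{trud}
\|F\|_\lambda\le C\sqrt\lambda\,\|F\|_{H^1}\qquad(\lambda\ge2).
\end{equation}
Put $\eta(t)^2=\int_0^tt'\|F\|_{H^1}^2\,\dd t'$. By \eqref{unif}, $\eta$ is bounded and $\eta(t)\to0$ as $t\to0$. By the Cauchy--Schwarz inequality, \eqref{bihari} gives
\begin{equation}\label{area}
m(t)^{1/\lambda}\le m(s)^{1/\lambda}+C\eta(t)\sqrt{\frac{\ln(t/s)}\lambda}\qquad(0<s<t).
\end{equation}
Take $\lambda=\ln(t/s)$ and let $s\to0$. Then $m(s)^{1/\lambda}\le(Cs)^{1/\lambda}\to\ee^{-1}$. If $m(t)>0$, we obtain $1\le\ee^{-1}+C\eta(t)$, which is false for small $t$. So $m=0$ a.e.\ near $t=0$. For general $t$, take $s>0$ with $m(s)=0$ in \eqref{area} and let $\lambda\to\infty$. This gives $m(t)=0$.

Thus $W=0$ and $p_k\to p$ in $L^2(Q)$. The products $\NN_k$ and $p_kd_k$ are bounded in $L^{4/3}(Q)$, and we can pass to the limit in the weak formulation.

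\emph{Step 4: proof of} (i) \emph{and} (ii). The regularity in (i) follows from \eqref{unif}. Since $p\in L^4(Q)$, we can renormalize by $p^2/2$ on all of $I$. In particular, $\|p(\cdot)\|_2$ is continuous, so $p\in C(I;L^2)$. Moreover, $\dot\vv\in L^2(I;(H^1_\nn)^*)+L^{4/3}(Q)$ is in duality with $\vv\in L^2(I;H^1_\nn)\cap L^4(Q)$. So $\vv\in C(I;L^2)$, the test by $\vv$ is legitimate, and \eqref{energy} follows.

For the same reasons, \eqref{diff} holds with $(\vv_1,p_1)=(\vv,p)$ and a strong solution $(\vv_2,p_2)$. For the quadratic law, its last integrand equals
$$
\tfrac12d_2p_{12}^2-(p_2-1)p_{12}d_{12}.
$$
All coefficients in \eqref{diff} now involve only the strong solution, and Gronwall's inequality gives (ii).

\emph{Step 5: proof of} (iii). Put $H=1+\|F\|_{H^1}$. By \eqref{trud}, $\int_\Om\ee^{|F|/H}\,\dd x\le C$. Fix $t>0$, and for $t/2\le s<t$ let
$$
y(s)=4+\frac8{t-s}+2\int_s^tH^2\,\dd t',\qquad\text{so that}\qquad\dot y\le\frac{y^2}8-2H^2 .
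$$
By \eqref{unif}, $y(t/2)\le C/t$ and $\int_{t/2}^tH\,\dd s\le C$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Renormalization, with $-d=\varphi-F$, gives
\begin{equation}\label{cut}
\frac{\dd}{\dd s}\int_\Om\ee^p\chi\Big(\frac py\Big)\dd x=\int_\Om\frac1y\,\chi'\Big(\frac py\Big)\,\ee^p\Big(\varphi-F-\frac py\dot y\Big)\dd x .
\end{equation}
Only points with $p\ge y\ge4$ contribute, and there $\varphi\ge p^2/4$. The inequality $x\le\ee^x$ gives
$$
F\le Hp+H\ee^{|F|/H-p}\le\frac{p^2}8+2H^2+H\ee^{|F|/H-p}.
$$
At the same points, $p^2/8-2H^2\ge\frac py(y^2/8-2H^2)\ge\frac py\dot y$. Therefore
$$
\ee^p\Big(\varphi-F-\frac py\dot y\Big)\ge-H\ee^{|F|/H}.
$$
As $\chi'\le0$, the right-hand side of \eqref{cut} is at most $CH$. When $s\to t$, we have $y(s)\to\infty$ and $p(s)\to p(t)$ in $L^2(\Om)$. Fatou's lemma yields
$$
\int_\Om\ee^{p(t)}\,\dd x\le|\Om|\,\ee^{2y(t/2)}+C\int_{t/2}^tH\,\dd s,
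$$
and \eqref{mass} follows after enlarging $C$.
\end{proof}

\section{Optimal control without pressure diffusion}\label{sec-control}

We return to $\gamma=0$ and a general law. The pressure of a strong solution is continuous on $\bar Q$, so it can be observed and constrained on the wall. Let $\vv_{\rm d}$, $p_{\rm d}$, $p_\Ga$ be square-integrable targets, let $\kappa_1,\kappa_2,\varkappa\ge0$ and $\kappa_3>0$, and let $\mathcal C\subset C(\bar Q)$ be closed. A typical choice is $\mathcal C=\{p;\ |p|\le p_{\max}\text{ on }I{\times}\Ga\}$. We consider the problem
\begin{equation}\label{ocp}
\left\{\begin{aligned}
&\text{minimize}&&\int_Q\frac{\kappa_1}2|\vv-\vv_{\rm d}|^2+\frac{\kappa_2}2|p-p_{\rm d}|^2+\frac{\kappa_3}r|\uu|^r\,\dd x\,\dd t\\
&&&\qquad\qquad+\int_0^T\!\!\int_\Ga\frac\varkappa2|p-p_\Ga|^2\,\dd S\,\dd t\\
&\text{subject to}&&\uu\in\mathcal U,\ \ (\vv,p)\in\mathcal V{\times}\mathcal P\text{ solves \eqref{sys}},\ \ p\in\mathcal C .
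\end{aligned}\right.
\end{equation}
Without the wall term and the constraint, its adjoint system is
\begin{subequations}\label{adj}\begin{align}
&-\dot\tht+(\nabla\vv)^\top\tht-(\vv{\cdot}\nabla)\tht-\tfrac12d\,\tht-\tfrac12\nabla(\vv{\cdot}\tht)\\
&\nonumber\hspace{8em}-\dv\EE(\tht)+\pi\nabla p-\nabla\pi=\kappa_1(\vv-\vv_{\rm d}),\\
\label{adj2}
&-\dot\pi-\dv(\pi\vv)-P'(p)\dv\tht=\kappa_2(p-p_{\rm d}),
\end{align}\end{subequations}
with the Navier conditions for $\tht$ and with $\tht(T)=0$, $\pi(T)=0$.

\begin{proposition}[Existence and optimality conditions]\label{prop-control}
Let the assumptions of Theorem~\ref{thm-main} hold.
\begin{enumerate}
\item[(i)] Assume \eqref{osgood}, or else assume that the functions in $\mathcal C$ have a common upper bound on $\bar Q$. If \eqref{ocp} is feasible, it has a solution.
\item[(ii)] Assume \eqref{osgood}, $\mathcal C=C(\bar Q)$ and $\varkappa=0$. For every solution of \eqref{ocp}, the system \eqref{adj} has a unique weak solution $\tht\in C(I;L^2)\cap L^2(I;H^1_\nn)$, $\pi\in C(I;L^2)$, and $\kappa_3|\uu|^{r-2}\uu=-\tht$.
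\end{enumerate}
\end{proposition}

\begin{proof}
The controls of a minimizing sequence are bounded in $\mathcal U$. By part (ii) or (i) of Theorem~\ref{thm-main}, respectively, the states are bounded in $\mathcal V{\times}\mathcal P$. Along a subsequence, the controls converge weakly and the states uniformly on $\bar Q$. The limit is feasible and the cost is lower semicontinuous, which proves (i).

For (ii), solve \eqref{adj2} backwards by characteristics for a given $\tht$. This bounds $\|\pi(t)\|_2$ by $C\int_t^T\|\tht\|_{H^1}+\|p-p_{\rm d}\|_2\,\dd t'$. The norm of $\pi\nabla p-\nabla\pi$ in $(H^1_\nn)^*$ is at most $C\|\pi\|_2$. The parabolic energy estimate and a contraction argument on short intervals therefore solve \eqref{adj} uniquely.

By Theorem~\ref{thm-main}(ii), the difference quotients of the state in a direction $\widetilde\uu\in\mathcal U$ are bounded in the norms stated there, and the perturbed pressures converge uniformly. So each weak limit $(\widetilde\vv,\widetilde p)$ of the quotients solves the linearized system with force $\widetilde\uu$ and zero initial data. Pair this system with $(\tht,\pi)$, using the flow of $\vv$ for the two transport equations. We obtain
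$$
\int_Q\kappa_1(\vv-\vv_{\rm d}){\cdot}\widetilde\vv+\kappa_2(p-p_{\rm d})\widetilde p\,\dd x\,\dd t=\int_Q\tht{\cdot}\widetilde\uu\,\dd x\,\dd t .
$$
The directional derivative of the cost is thus $\int_Q(\tht+\kappa_3|\uu|^{r-2}\uu){\cdot}\widetilde\uu\,\dd x\,\dd t$, and it vanishes for all $\widetilde\uu$.
\end{proof}

\section{Concluding remarks}\label{sec-rem}

\begin{remark}[{\sl Collapse driven from rest}]
If \eqref{P} holds and \eqref{osgood} fails, a bounded control can produce a collapse from $\vv_0=0$, $p_0=0$. In Step 5 of the proof of Theorem~\ref{thm-main}, take $T_1=T/2$, $\mathcal B=\{0\}$, and a radial $\zeta$ with $\int_{\R^2}(\ee^\zeta-1)\,\dd x=0$. Then $\ee^{\zeta_\epsilon}-1=\dv{\bm j}$ for a smooth field ${\bm j}$ with compact support in $\Om$. Let $\chi$ increase smoothly from $0$ to $1$ on $[0,T/2]$, being constant near both ends. Put
$$
\ee^p=1+\chi(t)\big(\ee^{\zeta_\epsilon}-1\big),\qquad\vv=-\dot\chi\,\ee^{-p}{\bm j}.
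$$
Then \eqref{sys2} holds, and \eqref{sys1} defines a smooth control which leads to the state $(0,\zeta_\epsilon)$. After this control is switched off, the solution collapses before $T$.

The linear, power and quadratic laws agree to first order at $p=0$, that is, in the range $\beta|p|\ll1$ for which the model is intended. The choice among them nevertheless decides whether every control has a strong response.
\end{remark}

\begin{remark}[{\sl The law $p+\frac\beta2p^2$}]\label{rem-plus}
This law violates \eqref{P} as $p\to-\infty$. Steps 1 and 2 of the proof of Theorem~\ref{thm-main} need only $P\in C^1(\R)$. If the pressure of a maximal strong solution is bounded below, one can modify the law below that bound so that \eqref{P} and \eqref{osgood} hold. Hence such a solution can break down only through $\inf p=-\infty$. We do not know whether this happens.
\end{remark}

\begin{remark}[{\sl Open questions}]
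The dimension is used in the interpolations of Lemma~\ref{lem-second}, which are critical, and again in \eqref{trud}. The slip condition and the smoothness of $\Ga$ are used in \eqref{helm}. Three dimensions, no-slip walls and Lipschitz domains are therefore not covered. We also leave open whether the solutions of Theorem~\ref{thm-weak} are unique, for rough data or after a collapse. Finally, optimality conditions with $\varkappa>0$ or with pointwise constraints would need more regularity of the linearized pressure than we have proved.
\end{remark}

\end{document}
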